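\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tO}{\widetilde{O}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}

\title[Optimal size of neural SDEs]{Optimal size of neural stochastic differential equations approximating uniformly elliptic diffusions in law}
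\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to logarithmic factors, how large the ReLU networks of a neural stochastic differential equation must be to approximate the path law of a uniformly elliptic diffusion with bounded coefficients and fixed initial value. Size is counted in binary digits and the error is a Wasserstein distance. If the diffusion matrix in dimension $k$ is $s$-H\"older for the parabolic distance, $0\le s\le 1$, the worst-case size for accuracy $\epsilon$ is $\epsilon^{-(k+2)/(1+s)}$, and $\epsilon^{-k/(1+s)}$ for autonomous equations. No regularity of the drift is needed. The case $s=0$ covers continuous diffusion matrices, regardless of their modulus of continuity, and all limits in law of such diffusions. The networks are bounded uniformly in $\epsilon$. They use no latent coordinate if $k\ge2$, and one if $k=1$.
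\end{abstract}

\maketitle

\section{Introduction}

A neural stochastic differential equation (neural SDE) is an It\^o equation whose coefficients are neural networks. Such equations are used as generators of time series and as market models, see \cite{KFLL21,CKT20}. In both applications the object to be reproduced is a distribution on path space. A natural measure of error is therefore the Wasserstein distance for the supremum norm, which controls the prices of all Lipschitz path-dependent claims at once.

Kwossek, Pr\"omel and Teichmann \cite{KPT25} proved that neural SDEs obeying a uniform linear growth constraint approximate every SDE with continuous coefficients of linear growth for which pathwise uniqueness holds. They give error estimates for Lipschitz coefficients and, in dimension one, for diffusion coefficients of H\"older exponent at least $1/2$. This leaves two questions. How large must the networks be? Is there any rate when the coefficients are merely continuous? Approximating the coefficients, as in \cite{KPT25}, cannot produce such a rate, because continuous functions have no common rate of approximation.

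We answer both questions for approximation in law of uniformly elliptic SDEs in $\R^k$ with bounded coefficients and a fixed initial value. Suppose that the diffusion matrix is $s$-H\"older for the parabolic distance, with $s\in[0,1]$, and count the size of a ReLU network in binary digits. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case size needed for accuracy $\epsilon$ is, up to powers of $\log(1/\epsilon)$,
\begin{equation*}
 \epsilon^{-\frac{k+2}{1+s}}\quad\text{in general},\qquad\text{and}\qquad \epsilon^{-\frac{k}{1+s}}\quad\text{for autonomous SDEs}.
\end{equation*}
The exponents do not depend on the ellipticity constant, and the drift need only be measurable. For comparison, approximating an $s$-H\"older function of $k$ variables costs about $\epsilon^{-k/s}$, cf.~\cite{Yar17,EPGB21}, so the law behaves as if the coefficient had exactly one more derivative. For $s=0$ we obtain an optimal polynomial rate with no modulus of continuity at all. It extends to measurable diffusion matrices, for those solutions that are limits of diffusions with smooth coefficients obeying the same bounds.

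Our networks are bounded independently of $\epsilon$, so they obey the growth constraint of \cite{KPT25}. The neural SDE is driven by one scalar Brownian motion and has state space $\R^{\max(k,2)}$. Both the passage to laws and the ellipticity are needed. For the pathwise error used in \cite{KPT25}, the exponent at $s=1$ is at least twice as large, and at $s=0$ no size suffices for the whole class (Remark~\ref{rem:pathwise}). Without ellipticity, the size at $s=0$ is at least $\exp(c\epsilon^{-2})$ when $k\ge2$ (Proposition~\ref{prop:degenerate}). These results concern expressivity and say nothing about training. The networks we construct are degenerate, oscillate rapidly in time, and are not close to the given coefficients.

The proof extracts from the diffusion a Markov chain on a lattice of mesh $h$. We then build a regime-switching diffusion that carries the same chain, up to a very small error, and is described by polylogarithmically many digits per cell. Given the chain, both processes contract backwards in time when $s>0$, so that local errors of order $h^{1+s}$ do not accumulate. Finally, a neural SDE stores the regime in the low-order digits of its own state.

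Several ingredients are classical. The chain comes from the Harnack inequality \cite{KS80} by the splitting technique of \cite{AN78,Num78}, in the spirit of the discretization in \cite{LS84}. It is attached to a process by intertwining, see \cite{RP81,DF90}, and coefficients are averaged as in \cite{Gyo86,Fig08}. Clocked simulation of machines by differential equations appears in \cite{Bra95}, and digit extraction by networks in \cite{BHLM19}. An example of Lowther \cite[Section~2.3]{Low09} hides information in the fine structure of a noise-free coordinate.

Among earlier quantitative results, \cite{TR19} bounds the size of a neural drift that generates a regular terminal law, and \cite{KLS26} gives rates for a different architecture under Malliavin regularity and compressibility assumptions. Rates on path space without regularity are obtained in \cite{AKU19}, for Markov chain approximations of one-dimensional homogeneous diffusions. That a coupling in law can beat the pathwise rate is shown for the scalar Euler scheme in \cite{AJK14}. The case $s=0$ has an analogue for equations in divergence form in numerical homogenization, see \cite{MP14}. We are not aware of earlier matching bounds on the size of neural SDEs for path laws.

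\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:machines} shows that neural SDEs with bounded coefficients can emulate finite machines. Section~\ref{sec:coarse} constructs the regime-switching diffusion. Section~\ref{sec:rates} contains the main theorems and their proofs.

\section{Emulation of finite machines under a uniform bound}\label{sec:machines}

A \emph{ReLU network} is a composition of affine maps alternating with the componentwise map $u\mapsto u^+=\max(u,0)$. All weights and biases are taken to be dyadic rationals.

\begin{definition}
A \textup{neural SDE} is an equation
\begin{equation*}
 Z_t=\int_0^t \hat b(u,Z_u)\dd u+\int_0^t\hat\sigma(u,Z_u)\dd W_u
\end{equation*}
in which the entries of $\hat b$ and $\hat\sigma$ are ReLU networks. Its \textup{size} is the number of all neurons plus the total length of the binary expansions of all non-zero weights and biases.
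\end{definition}

The coefficients are Lipschitz, so there is a unique strong solution. A neural SDE of size at most $n\ge2$ can be written down with $O(n\log n)$ symbols. Hence, allowing all state and noise dimensions,
\begin{equation}\label{eq:count}
 \#\{\text{neural SDEs of size at most }n\}\le\exp(Cn\log n).
\end{equation}

For the rest of this section fix $T>0$, integers $k',N\ge2$ and $M\ge1$, and pairwise non-parallel vectors $e_0,\dots,e_{N-1}\in\Z^{k'}$, extended by $e_{i+N}=e_i$. Constants may depend on these data. Let $\rho$ be a negative power of two, and set $\eta:=\rho^3$ and $\mathbb{G}:=\{y\in\eta\Z^{k'}:|y|\le1/\rho\}$.

\begin{definition}
A \textup{machine} with step $\rho$ and word length $Q\le\rho^{-1/2}$ assigns to every word $w\in\{0,1\}^Q$
\begin{itemize}
 \item a position $y(w)\in\mathbb{G}$, where $y(0)=0$,
 \item a drift $\beta(w)\in[-M,M]\cap\eta\Z$ and a volatility $v(w)\in[\rho,M]\cap\eta\Z$,
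 \item for each $y'\in\mathbb{G}$, an updated word $U(w,y')$ whose position is $y'$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:machine}
Let $\rho$ be sufficiently small. Suppose that $y,\beta,v,U$ are computed by Boolean circuits with $S\ge1$ gates and depth $\Delta$, and put $H:=\Delta+Q+\log(1/\rho)$. Then there is a neural SDE in $\R^{k'}$, driven by a scalar Brownian motion, of size at most $SH^C$ and depth at most $H^C$, with the following properties.
\begin{enumerate}
 \item[(i)] Its coefficients are bounded by a constant depending only on $M$ and $e_0,\dots,e_{N-1}$.
 \item[(ii)] Put $G_i:=\rho^{-1/2}(W_{4i\rho+\rho}-W_{4i\rho})$. For $4i\rho\le T+2$ there are $\cF_{4i\rho}$-measurable words $w_i$, with $w_0=0$, and decreasing events $\Omega_i\in\cF_{4i\rho}$ with $\P(\Omega_i^c)\le C\rho$. On $\Omega_{i+1}$, the positions $y_i:=y(w_i)$ satisfy $w_{i+1}=U(w_i,y_{i+1})$,
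 \begin{equation*}
  \big|y_{i+1}-y_i-e_i\big(\beta(w_i)\rho+v(w_i)\sqrt\rho\,G_i\big)\big|\le C\eta
  \quad\text{and}\quad \sup_{4i\rho\le t\le4(i+1)\rho}|Z_t-y_i|\le\rho^{1/3}.
 \end{equation*}
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1.} We list operations that ReLU networks perform exactly. The first is $\clip_g(u):=\max(-g,\min(u,g))$ for $g\ge0$, which is also the cut-off used in \cite{KPT25}. Boolean circuits are obtained from $1-u$ and $(u+u'-1)^+$.

Next, let $|u|\le2^m-1$ and $\dist(u,\Z+\frac12)\ge\eta$. The leading binary digit of $u':=u+\frac12+2^m$ is $((u'-2^m)/\eta+1)^+-((u'-2^m)/\eta)^+$. Subtracting its contribution and repeating, we extract the digits of the integer nearest to $u$ with $O(m)$ layers.

Identify words with integers in $[0,2^Q)$. We say that $u\in\R$ \emph{stores} $w$ if
\begin{equation*}
 \dist(u/\eta,\ \Z+2^{-Q-2}w)\le2^{-Q-4}.
\end{equation*}
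If also $|u|\le\rho^{-2}$, a network can read $w$ from the last $Q$ digits of the integer nearest to $2^{Q+2}u/\eta$.

Step $i$ of the emulation takes place in $[4i\rho,4(i+1)\rho]$, which we divide into four phases of length $\rho$. The phase with midpoint $t_*$ has the $4N\rho$-periodic clock
\begin{equation*}
 g(t):=\min\big(1,\ \eta^{-4}(\rho/2-\dist(t-t_*,4N\rho\Z))^+\big).
\end{equation*}
On $[0,T+3]$ the distance is computed by an absolute value and $O(\log(1/\rho))$ reflections $u\mapsto c-|u-c|$. The resulting network takes values in $[0,1]$ everywhere.

\emph{Step 2.} Choose an $N$-periodic sequence $\nu_i\in\Z^{k'}$ with $\nu_i\cdot e_i=0$ and $\nu_{i+1}\cdot e_i>0$. Let $O_i\subset\Z^{k'}$ be an orthogonal basis of $\nu_{i+1}^\perp$. The coefficients at $(t,x)$ are the sums, over $0\le i<N$, of the following terms, where $g=g(t)$ is the clock of the phase in question. The fourth phase is idle.

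In the first phase, read $w$ from $\nu_i\cdot x$. The drift is $e_i\clip_{Mg}(\beta(w))$ and the diffusion coefficient is $e_i\clip_{Mg}(v(w))$.

In the second phase, read $w$ from $\nu_i\cdot x$, and read the integer $l$ nearest to $\nu_{i+1}\cdot x/\eta$. Let $y'$ be a point of $\eta\Z^{k'}$ nearest to
\begin{equation}\label{eq:newpos}
 y(w)+e_i\,\frac{\eta l-\nu_{i+1}\cdot y(w)}{\nu_{i+1}\cdot e_i},
\end{equation}
and put $w':=U(w,y')$. There is no noise, and the drift is
\begin{equation*}
 e_i\clip_g\big(\rho^{-2}(\eta(l+2^{-Q-2}w')-\nu_{i+1}\cdot x)\big).
\end{equation*}

In the third phase, read $w'$ from $\nu_{i+1}\cdot x$. There is no noise, and the drift is
\begin{equation*}
 \sum_{o\in O_i}o\,\clip_g\big(\rho^{-2}\,o\cdot(y(w')-x)\big).
\end{equation*}

Each term is bounded and vanishes outside its phase, whether or not the readings are meaningful. This proves (i). The arithmetic above needs $H^C$ further gates, and every weight has $O(H)$ digits. Carrying values through the layers multiplies the size by at most a constant times the depth. This gives the bounds on size and depth.

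\emph{Step 3.} We show by induction that on $\Omega_i$
\begin{equation}\label{eq:invariant}
 \nu_i\cdot Z_{4i\rho}\text{ stores }w_i\qquad\text{and}\qquad|Z_{4i\rho}-y_i|\le(2+\sqrt{k'})\eta.
\end{equation}
This holds for $i=0$ with $\Omega_0:=\Omega$. In each phase we exhibit a path along which all readings stay constant. By uniqueness it is the solution.

In the first phase $\nu_i\cdot Z$ is constant and $Z$ moves by $e_i\zeta$, where $\zeta$ is conditionally Gaussian with variance at least $\rho^3/2\ge\eta^2$. Let $\Omega_{i+1}$ be the part of $\Omega_i$ on which
\begin{enumerate}
 \item[(a)] $|\zeta-\beta(w_i)\rho-v(w_i)\sqrt\rho\,G_i|\le\eta$,
 \item[(b)] $\dist(\nu_{i+1}\cdot Z_{4i\rho+\rho}/\eta,\ \Z+\frac12)\ge\eta$,
 \item[(c)] $|Z_t|\le1/(2\rho)$ and $|Z_t-Z_{4i\rho}|\le\rho^{1/3}/2$ throughout step $i$.
\end{enumerate}
Within its phase the clock differs from one for a time $2\eta^4$, so (a) fails with probability at most $C\eta^2$. By the variance bound, (b) fails with probability at most $C\eta$. By (i), the probability that (c) fails in any step is at most $C\rho$. Thus $\P(\Omega_i^c)\le C\rho$.

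On $\Omega_{i+1}$, the second phase leaves $\nu_i\cdot Z$ constant and moves $\nu_{i+1}\cdot Z/\eta$ monotonically towards a target in $[l,l+\frac14]$. Hence the reading $l$ does not change. The distance to the target is multiplied by at most $e^{-1/(2\rho)}\le2^{-Q-4}$, so afterwards $\nu_{i+1}\cdot Z$ stores $w_{i+1}:=w'$. By \eqref{eq:newpos} and \eqref{eq:invariant}, we have $y'=y_i+e_i\zeta+O(\eta)\in\mathbb{G}$ and $|Z-y'|\le C\eta$. Moreover,
\begin{equation*}
 |\nu_{i+1}\cdot(Z-y')|\le\eta+|\nu_{i+1}|\sqrt{k'}\,\eta.
\end{equation*}
The third phase leaves $\nu_{i+1}\cdot Z$ constant and multiplies the other components of $Z-y'$ by at most $e^{-1/(2\rho)}$. This restores \eqref{eq:invariant}, and (ii) follows from (a) and (c).
\end{proof}

\section{Coarse-graining of uniformly elliptic SDEs}\label{sec:coarse}

From now on $T>0$ is fixed, and the equation to be approximated is
\begin{equation}\label{eq:sde}
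 X_t=\int_0^tb(u,X_u)\dd u+\int_0^t\sigma(u,X_u)\dd W_u
\end{equation}
in $\R^k$, with a Brownian motion of any dimension. Other initial values are reduced to $0$ by translation. We write $\cW_p$ for the $p$-Wasserstein distance on $C([0,T];\R^k)$ with the supremum norm, where $1\le p<\infty$.

\begin{assumption}\label{ass}
Let $\Lambda\ge2$ and $s\in[0,1]$. The functions $b$ and $a:=\sigma\sigma^\top$ are measurable on $[0,\infty)\times\R^k$, with $|b|\le\Lambda$ and $\Lambda^{-1}I\le a\le\Lambda I$. If $s>0$, then also
\begin{equation*}
 |a(t,x)-a(t',x')|\le\Lambda\big(|x-x'|+|t-t'|^{1/2}\big)^s.
\end{equation*}
\end{assumption}

In this section we suppose in addition that $b$ and $a$ are smooth with bounded derivatives. The constants $c,C$ depend only on $k,T,\Lambda,s,p$, and never on these derivatives. For a large integer $n$ put
\begin{equation*}
 h:=2^{-n},\quad L:=n^2,\quad\tau:=h^2,\quad r:=hL^4,\quad t_j:=j\tau,\quad T_j:=r^2+t_j,\quad J:=\lceil T/\tau\rceil.
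\end{equation*}
We write $\tO(x)$ for a quantity bounded by $xL^C$. A quantity is \emph{negligible} if it is $O(h^K)$ for every $K$, as $e^{-cL}$ is. Such bounds are always uniform in the coefficients and in all labels, times and points involved. We denote by $\|\cdot\|$ the total variation norm, by $\gamma[\Sigma]$ the centered Gaussian density with covariance $\Sigma$, and by $P_{t,t'}$ the transition kernels of $X$.

Over a time $\delta\le T+2$, an It\^o process with bounded coefficients moves farther than $u$ with probability at most $Ce^{-cu^2/\delta}$. We use this without comment. We also use the Harnack inequality and the H\"older estimate of Krylov and Safonov \cite{KS80} in the following form. There are $\theta\in(0,\frac12]$ and $\alpha\in(0,1)$, depending only on $k$ and $\Lambda$, such that for $\delta\le1$
\begin{align}
 P_{t,t+\delta}(x,\cdot)&\ge\theta P_{t+\delta/2,t+\delta}(z,\cdot)\qquad\text{if }|x-z|\le\sqrt{k\delta},\label{eq:harnack}\\
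 \|P_{t,t+\delta}(x,\cdot)-P_{t,t+\delta}(y,\cdot)\|&\le C\big(|x-y|/\sqrt\delta\big)^\alpha.\label{eq:holder}
\end{align}
They hold for every diffusion with Lipschitz coefficients whose drift is bounded by $2\Lambda$ and whose diffusion matrix lies between $(2\Lambda)^{-1}I$ and $2\Lambda I$.

\subsection{A Markov chain of labels}

A \emph{label} is a triple $\ell=(j,z,m)$ with $z\in h\Z^k$ and integers $0\le m\le j$, where $z=0$ if $m=j$. It records the time $t_j$, the site $z$ of the last regeneration, and the number $m$ of steps since then. Let $[x]$ be a lattice point nearest to $x$, and put $\ell_0:=(0,0,0)$. Define probability measures by
\begin{equation*}
 \mu_{\ell_0}:=\delta_0,\qquad\mu_{(j+1,z,0)}:=P_{t_j+\tau/2,t_{j+1}}(z,\cdot),\qquad\mu_{(j+1,z,m+1)}:=\mu_{(j,z,m)}R_j,
\end{equation*}
where
\begin{equation*}
 R_j(x,\cdot):=(1-\theta)^{-1}\big(P_{t_j,t_{j+1}}(x,\cdot)-\theta\mu_{(j+1,[x],0)}\big)
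\end{equation*}
is a Markov kernel by \eqref{eq:harnack}. The \emph{label chain} $(\ell_j)$ starts at $\ell_0$. From $\ell=(j,z,m)$ it moves with the probabilities
\begin{equation*}
 q(\ell,(j+1,z,m+1)):=1-\theta,\qquad q(\ell,(j+1,z',0)):=\theta\,\mu_\ell(\{x:[x]=z'\}).
\end{equation*}
By construction,
\begin{equation}\label{eq:intertwine}
 \mu_\ell P_{t_j,t_{j+1}}=\sum_{\ell'}q(\ell,\ell')\mu_{\ell'}.
\end{equation}
A label is \emph{regular} if $m\le L$ and $|z|\le L$. A transition from $\ell$ to a label $\ell'$ with site $z'$ is \emph{admissible} if both labels are regular and $|z'-z|\le r$. Each label has $\tO(1)$ admissible successors.

\begin{lemma}\label{lem:tails}
If $m\le L$ and $t\in[t_j,t_{j+1}]$, then
\begin{equation}\label{eq:tail}
 \mu_\ell P_{t_j,t}\big(\{x:|x-z|>rL^{-2}\}\big)\le e^{-cL^3}.
\end{equation}
Outside an event of negligible probability, the first $J$ transitions of the label chain are admissible.
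\end{lemma}

\begin{proof}
Since $R_j\le2P_{t_j,t_{j+1}}$, we have $\mu_\ell P_{t_j,t}\le2^LP_{t',t}(z,\cdot)$ for some $t'\ge t-(L+2)\tau$. As $rL^{-2}=hL^2$, this gives \eqref{eq:tail}. In particular, a jump of the site by more than $r$ from a regular label has probability at most $e^{-cL^3}$. At any given step, $m>L$ has probability at most $(1-\theta)^L$. Finally, \eqref{eq:intertwine} gives $\E[\mu_{\ell_j}]=\Law(X_{t_j})$. So by \eqref{eq:tail}, the event $\{m\le L,\ |z|>L\}$ has probability at most $2\P(|X_{t_j}|>L-1)$ at step $j$. Summing over $j\le J$ completes the proof.
\end{proof}

The next lemma is the construction of \cite{DF90}, written backwards in time.

\begin{lemma}\label{lem:glue}
For each label let $\pi_\ell$ be a probability measure on $\R^k\times\R^k$ with first marginal $\lambda_\ell$ and second marginal $\lambda_\ell^+:=\sum_{\ell'}q(\ell,\ell')\lambda_{\ell'}$. Let $\xi_0$ have law $\lambda_{\ell_0}$. Given $(\ell_j,\xi_j)=(\ell,x)$, draw $\xi_{j+1}$ from $\pi_\ell(\mathrm{d}x'\,|\,x)$, and then set $\ell_{j+1}=\ell'$ with probability
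\begin{equation}\label{eq:bayes}
 q(\ell,\ell')\,\frac{\mathrm{d}\lambda_{\ell'}}{\mathrm{d}\lambda_\ell^+}(\xi_{j+1}).
\end{equation}
Then $(\ell_j)$ is the label chain. Given $\ell_0,\dots,\ell_J$, the sequence $\xi_J,\dots,\xi_0$ is Markov, with initial law $\lambda_{\ell_J}$ and kernels $\pi_{\ell_j}(\mathrm{d}x\,|\,x')$. Given $\ell_j$, the pair $(\xi_j,\xi_{j+1})$ has law $\pi_{\ell_j}$.
\end{lemma}

\begin{proof}
The product of $\lambda_\ell(\mathrm{d}x)\pi_\ell(\mathrm{d}x'\,|\,x)$ and \eqref{eq:bayes} equals $q(\ell,\ell')\lambda_{\ell'}(\mathrm{d}x')\pi_\ell(\mathrm{d}x\,|\,x')$. All claims follow by induction on $J$.
\end{proof}

We apply the lemma to $X$ with a time lag of $r^2$. Put
\begin{equation*}
 \lambda^X_\ell:=\mu_\ell P_{t_j,T_j},\qquad\pi^X_\ell(\mathrm{d}x,\mathrm{d}x'):=\lambda^X_\ell(\mathrm{d}x)P_{T_j,T_{j+1}}(x,\mathrm{d}x').
\end{equation*}
The marginals are as required by \eqref{eq:intertwine}, and we may take $\xi_j=X_{T_j}$. This attaches the label chain to $X$, using only the skeleton $(X_{T_j})$ and independent randomness.

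\subsection{A regime-switching diffusion}

For $\ell=(j,z,m)$ put $a_\ell:=a(t_j,z)$ if $s>0$, and $a_\ell:=I$ if $s=0$. We replace the evolution during the time lag by a Gaussian one and set
\begin{equation*}
 \lambda^Y_\ell:=\mu_\ell*\gamma[r^2a_\ell],\qquad K_\ell:=z+[-rL,rL]^k.
\end{equation*}

\begin{lemma}\label{lem:regime}
For each regular label $\ell$ there are a diffusion matrix $A_\ell$ and a drift $B_\ell$ on $[0,\tau]\times\R^k$, and functions $\chi_{\ell\ell'}\ge0$ on $\R^k$, indexed by the admissible successors and with sum at most one, such that the following holds.
\begin{enumerate}
 \item[(i)] We have $(2\Lambda)^{-1}I\le A_\ell\le2\Lambda I$ and $|B_\ell|\le2\Lambda$. All the functions are $C/r$-Lipschitz in space and $C/\tau$-Lipschitz in time. If $s>0$, then $A_\ell=a_\ell+\tO(h^s)$, and $A_\ell$ is $\tO(h^s)/r$-Lipschitz in space.
 \item[(ii)] Started from $\lambda^Y_\ell$, the diffusion with coefficients $A_\ell,B_\ell$ has at time $\tau$ a law within negligible total variation of $\sum_{\ell'}q(\ell,\ell')\lambda^Y_{\ell'}$. On $K_\ell$, the $\chi_{\ell\ell'}$ equal the probabilities \eqref{eq:bayes} for $\lambda^Y$.
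 \item[(iii)] There is a record of $\tO(1)$ bits from which these functions can be evaluated with negligible error, at arguments with $\tO(1)$ digits, in $\tO(1)$ bit operations. If $b$ and $a$ do not depend on time, the record depends only on $z$, on $m$, and on whether $m=j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} For $u\in[0,\tau]$ define
\begin{equation*}
 f^-_u:=\mu_\ell*\gamma[(r^2+u)a_\ell],\qquad f^+_u:=\sum_{\ell'}q(\ell,\ell')\,\mu_{\ell'}*\gamma[r^2a_{\ell'}-(\tau-u)a_\ell],
\end{equation*}
and $f_u:=(1-u/\tau)f^-_u+(u/\tau)f^+_u$. The covariances are positive definite because $r^2=L^8\tau$. The densities $f_0$ and $f_\tau$ are those of the two measures in (ii), and both $f^\pm$ solve $\partial_uf=\frac12a_\ell:\nabla^2f$.

Write $\mu^v:=\mu_\ell P_{t_j,t_j+v}$, and evaluate $a$ and $b$ at time $t_j+v$ when they multiply $\mu^v$. By \eqref{eq:intertwine}, we pass from $f^-_u$ to $f^+_u$ by following first $v\mapsto\mu^v*\gamma[(r^2+u-v)a_\ell]$ on $[0,\tau]$, and then $v\mapsto\sum_{\ell'}q(\ell,\ell')\mu_{\ell'}*\gamma[\Sigma_{\ell',v}]$ on $[0,1]$, where
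\begin{equation*}
 \Sigma_{\ell',v}:=(r^2+u-\tau)a_\ell+vr^2(a_{\ell'}-a_\ell).
\end{equation*}
Differentiating along both paths, and using the Fokker--Planck equation of $X$, gives
\begin{equation*}
 f^+_u-f^-_u=\tau\big(\tfrac12\nabla^2:\mathfrak a_u-\nabla\cdot\mathfrak b_u\big)
\end{equation*}
with
\begin{align*}
 \mathfrak a_u&:=\frac1\tau\int_0^\tau\big((a-a_\ell)\mu^v\big)*\gamma[(r^2+u-v)a_\ell]\dd v\\
 &\qquad+L^8\sum_{\ell'}q(\ell,\ell')(a_{\ell'}-a_\ell)\int_0^1\mu_{\ell'}*\gamma[\Sigma_{\ell',v}]\dd v,\\
 \mathfrak b_u&:=\frac1\tau\int_0^\tau(b\mu^v)*\gamma[(r^2+u-v)a_\ell]\dd v.
\end{align*}
On $K_\ell$ set
\begin{equation*}
 A_\ell:=a_\ell+\mathfrak a_u/f_u,\qquad B_\ell:=\mathfrak b_u/f_u,\qquad\chi_{\ell\ell'}:=q(\ell,\ell')\lambda^Y_{\ell'}/f_\tau,
\end{equation*}
and extend these functions by composing with the nearest-point projection onto $K_\ell$. Then
\begin{equation}\label{eq:fp}
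 \partial_uf_u=\tfrac12\nabla^2:(A_\ell f_u)-\nabla\cdot(B_\ell f_u)\qquad\text{in the interior of }K_\ell.
\end{equation}

\emph{Step 2.} Let $\mathcal U\subset\mathbb C^{1+k}$ be the union of the polydiscs of radii $(\tau,r,\dots,r)$ centered in $[0,\tau]\times K_\ell$, and put $g(y):=\gamma[r^2a_\ell](y-z)$. Each of $f_u$, $\mathfrak a_u$, $\mathfrak b_u$ and $q(\ell,\ell')\lambda^Y_{\ell'}$ is an integral of terms $\gamma[\Sigma](y-x)$ that are holomorphic in $(u,y)\in\mathcal U$.

Call a term \emph{central} if $|x-z|\le rL^{-2}$ and, in case it involves $\ell'$, also $|z'-z|\le r$. In the latter case $a_{\ell'}-a_\ell$ is $\tO(h^s)$ for $s>0$ and zero for $s=0$. So a central term has $\Sigma=r^2(a_\ell+O(L^{-8}))$. Since $|y-z|\le CrL$, comparing the exponents gives
\begin{equation*}
 \gamma[\Sigma](y-x)/g(y)=1+O(1/L)\qquad\text{on }\mathcal U.
\end{equation*}
The other terms are bounded by $Cr^{-k}\le e^{CL^2}|g(y)|$. By \eqref{eq:tail} they have total weight at most $e^{-cL^3}$, so their contribution relative to $g$ is negligible.

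It follows that on $\mathcal U$ we have $f_u/g=1+O(1/L)$, and that the holomorphic continuations from $K_\ell$ satisfy $|B_\ell|\le\Lambda+O(1/L)$ and $|\chi_{\ell\ell'}|\le C$. If $s=0$, then
\begin{equation*}
 A_\ell=\frac1\tau\int_0^\tau\!\!\int a\dd\mu^v\dd v+O(1/L).
\end{equation*}
If $s>0$, then $a-a_\ell=\tO(h^s)$ in all central terms, and $A_\ell=a_\ell+\tO(h^s)$. Cauchy's estimates now give (i).

Cover $[0,\tau]\times K_\ell$ by $O(L^k)$ boxes with sides $(\tau,r,\dots,r)$. On each box, expand about the center in the variables $u/\tau$ and $y/r$, up to degree $L$ in each variable. The coefficients are bounded by $C$, and we round them to $L$ binary digits. The total error is at most $C2^{-L}$. These polynomials form the record. For time-independent coefficients, $\mu_\ell$ and $a_\ell$ do not depend on $j$ as long as $m<j$. This proves (iii).

\emph{Step 3.} Let $\zeta$ be a smooth cut-off supported in the interior of $K_\ell$ and equal to one on the concentric cube of half the size, with $|\nabla^i\zeta|\le Cr^{-i}$ for $i\le2$. By \eqref{eq:fp}, the function $\zeta f_u$ solves the Fokker--Planck equation on all of $\R^k$ with the source
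\begin{equation*}
 -\nabla\zeta\cdot\big(\nabla\cdot(A_\ell f_u)\big)-\tfrac12f_uA_\ell:\nabla^2\zeta+f_uB_\ell\cdot\nabla\zeta.
\end{equation*}
On the support of $\nabla\zeta$ we have $g\le Cr^{-k}e^{-cL^2}$, so by Step~2 the source has negligible $L^1$-norm. Test the equation against solutions of the backward equation with terminal data bounded by one. This shows that the diffusion carries $\zeta f_0$ to $\zeta f_\tau$ up to negligible total variation. Since $(1-\zeta)f_0$ and $(1-\zeta)f_\tau$ have negligible mass, (ii) follows.
\end{proof}

We now define a continuous process $Y$ with $Y_0=0$. On $[0,T_0]$ it is a Brownian motion with covariance $a_{\ell_0}$, and its label at $T_0$ is $\ell_0$. If its label at $T_j$ is $\ell$, it evolves on $[T_j,T_{j+1}]$ with the coefficients $A_\ell(t-T_j,\cdot)$ and $B_\ell(t-T_j,\cdot)$. The label then becomes $\ell'$ with probability $\chi_{\ell\ell'}(Y_{T_{j+1}})$. With the remaining probability it becomes an absorbing label $\dagger$, under which $Y$ is a standard Brownian motion.

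\begin{proposition}\label{prop:coarse}
We have $\cW_p(\Law(X),\Law(Y))=\tO(h^{1+s})$.
\end{proposition}

\begin{proof}[First part of the proof, and the case $s=0$]
Both processes have bounded coefficients, hence bounded moments. It therefore suffices to couple them within $\tO(h^{1+s})$ outside an event of negligible probability.

For regular $\ell$, take the joint law of the two endpoints of the diffusion in Lemma~\ref{lem:regime}(ii). By a maximal coupling, change it by negligible total variation into a measure $\pi^Y_\ell$ with marginals exactly $\lambda^Y_\ell$ and $\sum_{\ell'}q(\ell,\ell')\lambda^Y_{\ell'}$. For other labels let $\pi^Y_\ell$ be the product of these marginals. Let $(\ell_j,\xi^Y_j)$ be the resulting chain of Lemma~\ref{lem:glue}.

The total variation distance between two Markov chains with the same initial law is at most the sum of the expected distances between their transition kernels, computed under either chain. We compute under $(\ell_j,\xi^Y_j)$ and use Lemmas~\ref{lem:tails} and~\ref{lem:regime}(ii). Outside an event of negligible probability, we may thus identify $(\ell_j,\xi^Y_j)_{j\le J}$ with the labels and the skeleton $(Y_{T_j})$ of $Y$.

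If $s=0$, couple $X$ and $Y$ by giving them the same label chain. For regular $\ell$, both $\lambda^X_\ell$ and $\lambda^Y_\ell$ have negligible mass outside $K_\ell$. Up to negligible probability, neither process moves by more than $rL$ on $[0,T_0]$ or on any $[T_j,T_{j+1}]$. So the two paths stay within $CrL=\tO(h)$.
\end{proof}

\subsection{The gain for H\"older continuous diffusion matrices}

Let $s>0$. For probability measures we write $\pi\approx\pi'$ if $\|\pi-g\pi'\|$ is negligible for some function $g$ with $\sup|g-1|=\tO(h^s)$. This relation is symmetric and transitive, and it is unaffected by negligible changes in total variation. It is preserved under forming joint laws with kernels that are related in the same way, uniformly outside a set of negligible mass.

\begin{lemma}\label{lem:kernel}
Let $\ell=(j,z,m)$ be regular and $|x-z|\le rL^2$. Then
\begin{equation*}
 P_{t,t'}(x,\cdot)\approx\delta_x*\gamma[(t'-t)a_\ell],\qquad t_j\le t<t'\le T_{j+1}.
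\end{equation*}
The same holds on $[0,\tau]$ for the diffusion with coefficients $A_\ell,B_\ell$.
\end{lemma}

\begin{proof}
Make an affine change of variables so that $x=0$, $a_\ell=I$ and $[t,t']=[0,1]$. On the ball of radius $L$, the diffusion matrix becomes $I+\tilde a$, where the supremum and the spatial $s$-H\"older seminorm of $\tilde a$ are $\tO(h^s)$. The drift $\tilde b$ is $O(r)=\tO(h^s)$. Composing the coefficients with the projection onto this ball makes the bounds global and changes the law negligibly.

We use the parametrix series, see e.g.\ \cite{KKM17}. The transition density is $\sum_{i\ge0}\Gamma_0\otimes\Psi^{\otimes i}$, where $\otimes$ is space-time convolution and
\begin{align*}
 \Gamma_0(u,x;u',y)&:=\gamma\Big[\int_u^{u'}(I+\tilde a(v,y))\dd v\Big](y-x),\\
 \Psi&:=\tfrac12\big(\tilde a(u,x)-\tilde a(u,y)\big):\nabla_x^2\Gamma_0+\tilde b(u,x)\cdot\nabla_x\Gamma_0.
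\end{align*}
Put $\Gamma:=\gamma[(1+L^{-2})(u'-u)I](y-x)$. The extra variance absorbs powers of $|y-x|/\sqrt{u'-u}$ at the cost of powers of $L$. Hence $\Gamma_0\le C\Gamma$ and $|\Psi|\le\tO(h^s)(u'-u)^{s/2-1}\Gamma$. By the Chapman--Kolmogorov identity for $\Gamma$, the terms with $i\ge1$ are dominated by a geometric series with sum $\tO(h^s)\Gamma$.

At $(0,0;1,y)$ with $|y|\le L$ we have $\Gamma\le C\gamma[I](y)$ and $\Gamma_0=(1+\tO(h^s))\gamma[I](y)$. Both laws have negligible mass on $\{|y|>L\}$, and the claim follows.
\end{proof}

Closeness of densities can be converted into closeness of positions.

\begin{lemma}\label{lem:iso}
Let $(U,V)$ have law $\pi\approx\pi'$. Suppose that each conditional law $\pi'(\cdot\,|\,u)$ has a density $e^{-\varphi}$ on $\R^k$ with $\nabla^2\varphi\ge cr^{-2}I$. Then, on an extended probability space, there is $V'$ whose conditional law given $U$ is $\pi'(\cdot\,|\,U)$, such that $|V-V'|=\tO(h^{1+s})$ outside an event of negligible probability.
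\end{lemma}

\begin{proof}
On average over $U$, the conditional laws of $\pi$ and $g\pi'$ differ negligibly. It thus suffices to couple $\lambda:=\pi'(\cdot\,|\,u)$ with a probability measure $\nu$ satisfying $|\mathrm{d}\nu/\mathrm{d}\lambda-1|\le\kappa=\tO(h^s)$. For every Borel set $E$,
\begin{equation*}
 \nu(E)\le\lambda(E)+\kappa\min(\lambda(E),1-\lambda(E)).
\end{equation*}
Let $\Phi$ be the standard normal distribution function and $E^\delta$ the closed $\delta$-neighborhood of $E$. The isoperimetric inequality of Bakry and Ledoux \cite{BL96} states that
\begin{equation*}
 \lambda(E^\delta)\ge\Phi\big(\Phi^{-1}(\lambda(E))+\sqrt c\,\delta/r\big).
\end{equation*}
Since $\Phi'\ge\frac12\min(\Phi,1-\Phi)$, we obtain $\nu(E)\le\lambda(E^{C\kappa r})$ for all $E$. By Strassen's theorem \cite{Str65}, this is equivalent to the existence of a coupling at distance at most $C\kappa r$. Optimal couplings can be chosen measurably in $u$.
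\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coarse} for $s>0$]
\emph{Step 1.} For regular $\ell$, let $\mu^\circ_\ell$ be $\mu_\ell$ conditioned on $\{|x-z|\le rL^{-2}\}$, and put
\begin{equation*}
 \lambda^\circ_\ell:=\mu^\circ_\ell*\gamma[r^2a_\ell],\qquad\pi^\circ_\ell(\mathrm{d}x,\mathrm{d}x'):=\lambda^\circ_\ell(\mathrm{d}x)\,\gamma[\tau a_\ell](x'-x)\dd x'.
\end{equation*}
By \eqref{eq:tail} and Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:approx}
 \lambda^X_\ell\approx\lambda^\circ_\ell\approx\lambda^Y_\ell\qquad\text{and}\qquad\pi^X_\ell\approx\pi^\circ_\ell\approx\pi^Y_\ell.
\end{equation}
Use coordinates in which $a_\ell=I$, and write $|x|_\ell:=|a_\ell^{-1/2}x|$ for the corresponding norm. Then $-\nabla^2\log\lambda^\circ_\ell=r^{-2}I-r^{-4}\Sigma$, where $\Sigma$ is the covariance of a measure carried by the support of $\mu^\circ_\ell$. This is at least $\frac12r^{-2}I$.

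The potential of the backward kernel $\pi^\circ_\ell(\mathrm{d}x\,|\,x')$ therefore has Hessian at least $(\tau^{-1}+\frac12r^{-2})I$. Replacing $x'$ by $y'$ changes its gradient by the constant $(x'-y')/\tau$. Run the Langevin diffusions of the two potentials with the same noise, as in \cite{KMP24}. Their distance $\delta$ satisfies $\dot\delta\le-(\tau^{-1}+\frac12r^{-2})\delta+|x'-y'|_\ell/\tau$. Letting time tend to infinity, we get a coupling $(x,y)$ of the two backward kernels with
\begin{equation}\label{eq:contract}
 |x-y|_\ell\le\big(1+\tfrac12L^{-8}\big)^{-1}|x'-y'|_\ell\qquad\text{almost surely}.
\end{equation}

\emph{Step 2.} Draw one label chain. By Lemma~\ref{lem:tails} we may disregard the event that it makes a non-admissible transition. We generate $\xi^X_j=X_{T_j}$ and $\xi^Y_j$ backwards, as Lemma~\ref{lem:glue} allows. At $j=J$, Lemma~\ref{lem:iso} and \eqref{eq:approx} couple both within $\tO(h^{1+s})$ of a common point with law $\lambda^\circ_{\ell_J}$.

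Given $\xi^X_{j+1}=x'$ and $\xi^Y_{j+1}=y'$, and with $\ell=\ell_j$, glue three couplings along the sequence of backward kernels
\begin{equation*}
 \pi^X_\ell(\cdot\,|\,x'),\qquad\pi^\circ_\ell(\cdot\,|\,x'),\qquad\pi^\circ_\ell(\cdot\,|\,y'),\qquad\pi^Y_\ell(\cdot\,|\,y').
\end{equation*}
The middle coupling is \eqref{eq:contract} and the outer two come from Lemma~\ref{lem:iso}. Each outer coupling fails with negligible probability, because its failure probability depends only on $(\ell,x')$, respectively $(\ell,y')$, and these pairs have the laws given by Lemma~\ref{lem:glue}. The norms of consecutive labels differ by a factor $1+\tO(h^s)$. So $d_j:=|\xi^X_j-\xi^Y_j|_{\ell_j}$ satisfies, for small $h$,
\begin{equation*}
 d_j\le\big(1-\tfrac14L^{-8}\big)d_{j+1}+\tO(h^{1+s}).
\end{equation*}
Hence $\max_jd_j=\tO(h^{1+s})$ outside an event of negligible probability.

\emph{Step 3.} It remains to fill in the intervals $[0,T_0]$ and $[T_j,T_{j+1}]$. Given the skeleton and the labels, the pieces of $X$ are independent Markov bridges. Fix an interval, with label $\ell$, and reveal its dyadic midpoints level by level, for $6n$ levels.

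Consider a dyadic subinterval of length $\delta$. Up to negligible probability its left value $x$ satisfies $|x-z|\le rL^2$. Given $x$, Lemma~\ref{lem:kernel} shows that the right value $U$ and the midpoint value $V$ have a joint law related by $\approx$ to that of a Brownian motion with covariance $a_\ell$. By Lemma~\ref{lem:iso}, outside an event of negligible probability,
\begin{equation*}
 V=\tfrac12(x+U)+\tfrac12(\delta a_\ell)^{1/2}G+\tO(h^{1+s}),
\end{equation*}
where $G$ is standard normal and independent of $(x,U)$. We construct each $G$ from $(x,U,V)$ and fresh randomness. By the Markov property, these variables are independent of each other, of the skeleton and of the labels. They are thus the first L\'evy--Ciesielski coefficients of independent Brownian bridges, which we complete by independent finer coefficients.

There are $6n$ levels and polynomially many midpoints in $1/h$. Up to negligible probability, the oscillations below the last level are $\tO(h^3)$. Therefore $X$ equals the linear interpolation of its skeleton, plus $a_\ell^{1/2}$ times these bridges, plus $\tO(h^{1+s})$. The same argument applies to $Y$. Using the skeletons from Step~2 and the same Brownian bridges for both processes completes the proof.
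\end{proof}

\section{Optimal approximation rates for neural SDEs}\label{sec:rates}

Let $\cD_s$ be the weak closure of the set of laws on $C([0,T];\R^k)$ of solutions to \eqref{eq:sde} whose coefficients satisfy Assumption~\ref{ass} and are smooth with bounded derivatives. Define $\cD_s^{\mathrm{aut}}$ in the same way from time-independent coefficients. We treat the two cases together by letting
\begin{equation*}
 (\cD,D)=(\cD_s,\,k+2)\qquad\text{or}\qquad(\cD,D)=(\cD^{\mathrm{aut}}_s,\,k).
\end{equation*}

\begin{remark}
Mollification of $b$ and $a$ preserves Assumption~\ref{ass}. By the proof of Krylov's existence theorem \cite[Section~2.6]{Kry80}, the set $\cD_s$ therefore contains the law of a weak solution for all coefficients satisfying that assumption. If $a$ is continuous, in particular if $s>0$, the solution is unique in law by \cite[Theorem~7.2.1]{SV06}, and so it belongs to $\cD_s$. For discontinuous $a$ uniqueness can fail, see \cite{Nad97}, and we make no claim about solutions outside $\cD_0$.
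\end{remark}

\begin{theorem}\label{thm:upper}
Let $s\in[0,1]$ and $1\le p<\infty$. There are constants $C=C(k,T,\Lambda,s,p)$ and $C_0=C_0(k,\Lambda)$ with the following property. For every $\mathbf P\in\cD$ and $\epsilon\in(0,\frac13)$ there is a neural SDE in $\R^{\max(k,2)}$, driven by a scalar Brownian motion, such that
\begin{equation*}
 \cW_p\big(\mathbf P,\Law(Z^1,\dots,Z^k)\big)\le\epsilon\qquad\text{and}\qquad|\hat b|+|\hat\sigma|\le C_0.
\end{equation*}
Its size is at most $C\epsilon^{-D/(1+s)}\log(1/\epsilon)^C$, and its depth is at most $C\log(1/\epsilon)^C$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $s\in[0,1]$ and let $\epsilon$ be sufficiently small. Every set of measures that approximates all elements of $\cD$ within $\epsilon$ in $\cW_1$ has at least $\exp(c\epsilon^{-D/(1+s)})$ members. Consequently, some element of $\cD$ requires a neural SDE of size at least
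\begin{equation*}
 c\,\epsilon^{-D/(1+s)}/\log(1/\epsilon),
\end{equation*}
whatever the number of latent coordinates and Brownian motions.
\end{theorem}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Moments are uniformly bounded on $\cD$, so weak convergence implies convergence in $\cW_p$. We may thus assume that the coefficients are smooth, and use the process $Y$ of Section~\ref{sec:coarse}.

\emph{Step 1.} We decompose diffusion matrices along fixed directions, following \cite{MW53}. Let $k\ge2$. The cones generated by finitely many matrices $ee^\top$, $e\in\Z^k$, have a convex union that is dense in the positive semidefinite cone. Their interiors therefore cover the positive definite matrices. By compactness, one of them contains $\{(8\Lambda)^{-1}I\le A\le4\Lambda I\}$.

Take pairwise non-parallel vectors $e_0,\dots,e_{N-2}$ generating such a cone. By adding vectors, arrange that the coordinate vectors are among them and that $N$ is a power of two. A triangulation of the cone gives continuous, piecewise linear, non-negative coordinates with rational coefficients. Apply them to $A-c\sum_ie_ie_i^\top$ for a small rational $c>0$, and add $c$ to each. This yields piecewise affine functions $\kappa_i\ge c$ with
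\begin{equation*}
 A=\sum_{i=0}^{N-2}\kappa_i(A)\,e_ie_i^\top\qquad\text{for }(4\Lambda)^{-1}I\le A\le4\Lambda I.
\end{equation*}
Write a drift as $B=\sum_iB^ie_i$ using the coordinate vectors only, and choose one more direction $e_{N-1}$. If $k=1$, take $N=2$, $e_0=(1,0)$, $e_1=(0,1)$ and $\kappa_0(A)=A$. In that case only the first coordinate of the position enters the coefficients and the comparisons below.

\emph{Step 2.} Let $\rho:=h^K$ for a large integer $K$. We describe a machine. A \emph{cycle} consists of $N$ steps and lasts $4N\rho$, which divides $\tau$. A \emph{slot} is an interval $[j\tau,(j+1)\tau]\subset[0,T_J]$. During the first $L^8$ slots, $Y$ has constant coefficients and does not switch. The word holds a step counter, the label, the position, and the position at the start of the current cycle. It has $O(\log(1/h))$ bits.

In step $i<N-1$ of a cycle, the machine uses $\beta=4NB^i$ and $v=(4N\kappa_i(A))^{1/2}$, up to an error $O(\eta)$. Here $A,B$ are the coefficients of $Y$ for the current label, evaluated at the start of the cycle. So $M$ depends only on $k$ and $\Lambda$.

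In the last step of a cycle it uses $\beta=0$ and $v=\rho$. The displacement in that step reveals its Gaussian variable $G$ up to $O(\rho^{3/2})$. When a switch is due, the machine computes $\Phi(G)$ up to $\rho$. It chooses the new label by comparing this number with the partial sums of the $\chi_{\ell\ell'}$ at the current position.

By Lemma~\ref{lem:regime}(iii), there are $\tO(h^{-D})$ records. A circuit with $\tO(h^{-D})$ gates and depth $\tO(1)$ looks up the current one. All other computations take $\tO(1)$ bit operations, and hence $\tO(1)$ gates. Proposition~\ref{prop:machine} gives a neural SDE of size $\tO(h^{-D})$ and depth $\tO(1)$, with coefficients bounded by $C_0$.

\emph{Step 3.} Fix a slot, and condition on the past at its start, on the event $\Omega_i$ of Proposition~\ref{prop:machine} for that time. Starting from the label and the position of the machine, let
\begin{equation*}
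 \mathrm{d}Y^*=B\dd t+\sum_{i=0}^{N-2}e_i\,\kappa_i(A)^{1/2}\dd W^i.
\end{equation*}
Here the $W^i$ are independent Brownian motions whose increments over the cycles are $\sqrt{4N\rho}$ times the Gaussian variables of the steps in direction $e_i$. If a switch is due, draw the next label of $Y^*$ with the exact probabilities, using $\Phi(G)$ for the last variable $G$ of the slot. This variable is independent of $Y^*$. Thus $Y^*$ and its new label are an exact copy of one slot of $Y$.

Until the events $\Omega_i$ fail, the positions at the starts of the cycles follow the Euler scheme for $Y^*$, perturbed in each cycle by a term of $L^2$-norm $O(\rho^{3/2})$. After a failure, continue with the unperturbed scheme. On the time scale $\tau$ and the space scale $h$, the coefficients have bounded Lipschitz constants by Lemma~\ref{lem:regime}(i). The strong error bound for the Euler scheme and the discrete Gronwall inequality bound the maximal error in the slot by $C\sqrt\rho$ in $L^2$.

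Hence, apart from a failure of the $\Omega_i$ and an event of probability $C\sqrt\rho$, the path of $Z$ and the final position of the machine are within $\rho^{1/4}$ of those of $Y^*$. The new labels can then differ only if $\Phi(G)$ is within $\tO(\rho^{1/4}/h)$ of one of the $\tO(1)$ partial sums for $Y^*$. This has probability $\tO(\rho^{1/4}/h)$.

\emph{Step 4.} Let $F$ be a $1$-Lipschitz function of the path with values in $[0,1]$. Extend it, with the same properties, to paths that may jump between slots. Let $V_j(\omega,\ell,y)$ be the expectation of $F$ when the first $j$ slots are given by $\omega$ and $Y$ is restarted from $(\ell,y)$ at time $j\tau$. This function is $1$-Lipschitz in $\omega$.

Let $\delta:=|y-y'|\le\tau$. By \eqref{eq:holder}, the copies restarted from $y$ and $y'$ can be coupled to agree from time $j\tau+\delta$ on, except with probability $C\delta^{\alpha/2}$. Before that time their expected maximal distance is at most $C\sqrt\delta$. Therefore
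\begin{equation*}
 |V_j(\omega,\ell,y)-V_j(\omega,\ell,y')|\le C|y-y'|^{\alpha/2}.
\end{equation*}
Evaluate $V_j$ at the past of $Z$ and the state of the machine, multiply by the indicator of the event $\Omega_i$ at time $j\tau$, and telescope over the $O(h^{-2})$ slots. Step~3 gives
\begin{equation*}
 \big|\E[F(Z^1,\dots,Z^k)]-\E[F(Y)]\big|\le C\rho+Ch^{-2}\big(\rho^{\alpha/8}+\tO(\rho^{1/4}/h)\big)\le h^{4p+2}
\end{equation*}
if $K$ is large enough. By Kantorovich duality, there is a coupling under which the distance exceeds $h^2$ with probability at most $h^{4p}$. Both processes have bounded moments, so their $\cW_p$-distance is at most $Ch^2$.

By Proposition~\ref{prop:coarse}, the total error is at most $h^{1+s}L^C$. The theorem follows by taking the smallest sufficiently large $n$ for which this is at most $\epsilon$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
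\emph{Step 1.} We use driftless diffusions with $I\le a\le2I$. Choose a box $\mathcal B=[0,T]\times[-R,R]^k$ that contains the graph of each of them with probability at least $\frac12$. Krylov's estimate \cite[Sections~2.2--2.3]{Kry80} bounds the expected time spent in a set $E\subset\mathcal B$ by $C|E|^{1/(k+1)}$. Fix $\kappa>0$ such that this is at most $T/4$ whenever $|E|\le2\kappa|\mathcal B|$.

Divide $\mathcal B$ into $m\asymp h^{-D}$ congruent cells with spatial sides of order $h$. Their time side is of order $h^2$, or equal to $T$ in the autonomous case. Let $\varphi_i$ be a smooth $[0,1]$-valued bump supported in the $i$-th cell and equal to one on a fraction $1-\kappa$ of it, with $|\nabla\varphi_i|\le C/h$ and $|\partial_t\varphi_i|\le C/h^2$. In the autonomous case take $\varphi_i$ independent of time.

Fix an integer $K$ with $K^\kappa\ge4$. At most $2^mK^{(1-\kappa)m}$ words in $\{1,\dots,K\}^m$ agree with a given word in more than $\kappa m$ places. Hence there are $2^m$ words $\omega$, any two of which agree in at most $\kappa m$ places. For each of them take $b=0$ and $\sigma=\varsigma I$, where
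\begin{equation*}
 \varsigma:=1+c_0h^s\sum_i\frac{\omega_i}{K}\varphi_i.
\end{equation*}
For small $c_0$, Assumption~\ref{ass} holds and $I\le a\le2I$.

\emph{Step 2.} Let $X,X'$ correspond to two different words, with coefficients $\varsigma,\varsigma'$. Put $\psi:=e^{-\varsigma^2/2}$, define $\psi'$ likewise, and set $g:=h^{-s}(\psi'-\psi)$. Then $|g|\le C$, $|\nabla g|\le C/h$ and $|\partial_tg|\le C/h^2$. Also, $|g|\ge c$ on $\mathcal B$ outside a set of measure $2\kappa|\mathcal B|$. Therefore
\begin{equation}\label{eq:occupation}
 \E\int_0^Tg(t,X'_t)^2\dd t\ge c.
\end{equation}
For small $\vartheta>0$, take a grid $(u_j)$ of $[0,T]$ with mesh $\delta\asymp\vartheta^2h^2$, and define
\begin{equation*}
 F(x):=\delta\sum_jg(u_j,x_{u_j})\bigg(\cos\frac{x^1_{u_{j+1}}-x^1_{u_j}}{\sqrt\delta}-\psi(u_j,x_{u_j})\bigg).
\end{equation*}
This functional is $C/(\vartheta h)$-Lipschitz. Freezing the coefficient at time $u_j$ changes the argument of the cosine by $O(\vartheta h^s)$ in $L^2$. So the conditional mean of the cosine is $\psi+O(\vartheta h^s)$ under $X$, and $\psi'+O(\vartheta h^s)$ under $X'$. It follows that
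\begin{equation*}
 \E[F(X')]-\E[F(X)]=h^s\Big(\E\int_0^Tg(t,X'_t)^2\dd t+O(\vartheta)\Big).
\end{equation*}
Fixing $\vartheta$ small enough, we obtain $\cW_1(\Law(X),\Law(X'))\ge ch^{1+s}$ from \eqref{eq:occupation}. Choose $h$ with $ch^{1+s}=3\epsilon$. Then no measure is within $\epsilon$ of two of the $2^m$ laws. The bound on the size follows from \eqref{eq:count}.
\end{proof}

\begin{remark}\label{rem:pathwise}
Consider instead the pathwise distance $d(X,X'):=\E[\sup_{t\le T}|X_t-X'_t|^2]^{1/2}$ for a common Brownian motion. For $s=1$ the functions $\varsigma$ above are uniformly Lipschitz in space. It\^o's isometry and \eqref{eq:occupation} give $d(X,X')\ge ch-Cd(X,X')$, and so $d(X,X')\ge ch$. Pathwise accuracy $\epsilon$ thus requires size at least $c\epsilon^{-D}/\log(1/\epsilon)$, against about $\epsilon^{-D/2}$ in law.

For $s=0$, the coefficients $\sigma=(1+\frac14\sin(2\pi it/T))I$, $i\ge1$, give infinitely many solutions whose mutual distances are bounded below. By \eqref{eq:count}, no size then suffices for all of them once $\epsilon$ is small.
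\end{remark}

\subsection{The role of ellipticity}

\begin{proposition}\label{prop:degenerate}
Let $k\ge2$. Consider all equations \eqref{eq:sde} with Lipschitz coefficients bounded by $\Lambda$, with no ellipticity and no bound on the Lipschitz constant. For small $\epsilon$, one of their laws requires a neural SDE of size at least $\exp(c\epsilon^{-2})$ for accuracy $\epsilon$ in $\cW_1$.
\end{proposition}

\begin{proof}
Let $\tau$ be a small negative power of two and $m:=\lfloor T/(2\tau)\rfloor\ge8$. For $f\colon\{\pm1\}^m\to\{0,1\}^m$ put $X^f:=(\int_0^\cdot v\dd W,0,\dots,0)$, with $v$ defined as follows. On the first $m$ intervals of length $\tau$, $v=1$. On interval $m+i$, $v=f_i(\omega)$, where $\omega$ is the vector of signs of the first $m$ increments. Afterwards $v=0$.

Apply Proposition~\ref{prop:machine} with the first two coordinate vectors as directions. Take a machine that remembers the signs and uses zero drift, volatility $\max(\sqrt8\,v,\rho)$, rounded, in the first direction, and volatility $\rho$ in the second. As $\rho\to0$, the resulting laws converge to $\Law(X^f)$ in $\cW_1$. A fixed dilation of space makes the coefficients bounded by $\Lambda$. By \eqref{eq:count}, it suffices to find $2^{2^m}$ functions $f$ whose laws are $c\sqrt\tau$-separated.

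Call $\omega$ \emph{bad} for $(f,f')$ if there is $\omega'$ such that $\omega,\omega'$ differ in at most $m/100$ places and $f(\omega),f'(\omega')$ differ in at most $m/50$ places. Fix $\vartheta>0$ so small that, with probability at least $0.9$, at most $m/100$ of the $2m$ Brownian increments have modulus at most $2\vartheta\sqrt\tau$. If this holds for both $X^f$ and $X^{f'}$, and the paths are within $\vartheta\sqrt\tau$, then the sign vector of $X^f$ is bad. So if fewer than half of all $\omega$ are bad, then
\begin{equation*}
 \cW_1(\Law(X^f),\Law(X^{f'}))\ge0.3\,\vartheta\sqrt\tau.
\end{equation*}
Now fix $f'$ and draw $f$ uniformly. The vectors $\omega$ are bad independently, each with probability at most $2^{-m/2}$, by the entropy bound for Hamming balls. At least half of them are bad with probability at most $2^{2^m}2^{-m2^m/4}\le2^{-2^m}$. A greedy selection yields the required functions.
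\end{proof}

\end{document}
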